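# Limits of Transformation-based Privacy for Sparse Plants in Cloud-based Data-Driven Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plant owner who outsources controller design can disguise the data by a secret change of state coordinates, a secret feedback and a secret change of inputs. Such a key can turn almost any plant into almost any other of the same dimensions. We show that it nevertheless hides little of a large sparse plant with few inputs.

Consider a controllable plant with $n$ states and $m$ inputs, whose state matrix has norm at most one and at most $ns$ nonzero entries in some orthonormal basis. Assume that this basis is uniformly random and independent of the key, or that the law of the key is rotation invariant. For every such key law, one and the same attack recovers the state matrix up to an orthogonal change of coordinates. With high probability its squared Frobenius error is $O(r\log(en/r))$, where $r=m+s\le n$; the trivial error is of order $n$. The bound is optimal up to the logarithm for $m\le n/2$ and $s\ge4$. With additional error terms, it extends to disturbances and decoy states.

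We do not claim that this attack is efficient. A second attack, which solves one generalized eigenvalue problem, estimates the distribution of the open-loop poles from clean data when the state matrix is diagonalizable and the input matrix is randomly perturbed.

## I. Introduction

Data-driven methods compute a stabilizing controller from measured trajectories by semidefinite programming [2]. For a large plant it is attractive to leave this computation to a service provider, called Cloud below. The trajectories, however, determine the model, which may be a trade secret or the starting point of a cyber-attack. Transformation-based schemes therefore send Cloud the trajectories of a different but equivalent plant. They require only matrix multiplications and lose nothing in the design. The question is how much they conceal.

*Related studies:* Hosseinalizadeh and Monshizadeh [1] mask the data by a secret feedback and a secret input transformation. They show that Cloud cannot determine the open-loop or closed-loop matrices uniquely, and they note that the uncertainty is confined to the image of the input matrix.

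The natural remedy is to transform the state as well, as in the isomorphisms of Sultangazin and Tabuada [3]. All controllable plants with the same controllability indices are isomorphic [4]. In [3], isomorphic plants are called indistinguishable because suitable keys make them produce the same messages. Neither privacy notion takes the probability of those keys into account.

Several works attack such transformations. Random affine maps are examined from a cryptographic viewpoint in [5], and the invariants of transformed quadratic programs in [6]. The closest work is [7], where Cloud recovers the state matrix up to an arbitrary similarity, and hence the poles, from the block-diagonal structure of a predictive control cost. That attack fails without this structure [7, Rem. 3], and in stabilization no cost is sent at all. Bounds valid for all key laws are proved in [8] for low-rank additive masks over finite fields. They concern maximal correlation and differential privacy rather than reconstruction.

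Here we ask how much of the state matrix the *best* key law can hide when Cloud receives only the masked data. Algebraic invariants cannot settle this, since the plants to be told apart may all be isomorphic. The contributions are as follows.

1. For controllable sparse plants with a known norm bound, oriented uniformly at random relative to the key, one attack recovers the state matrix up to an *orthogonal* similarity (Theorem 1). It needs no knowledge of the key law, the sparsity pattern or the sparsity level. Its squared error per state vanishes when $m+s=o(n)$.
2. A lower bound shows that this error is optimal up to a logarithm for $m\le n/2$ and $4\le s\le n$ (Theorem 2).
3. Without sparsity or random orientation, the zeros of the masked system estimate the pole distribution of a diagonalizable plant with a randomly perturbed input matrix (Theorem 3).
4. The first attack tolerates small disturbances, $o(n)$ decoy states, and keys that carry $o(n^2)$ nats about the orientation of the plant (Theorem 4 and Corollary 1).

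The underlying phenomenon is classical: a probability measure in general position on a Grassmannian is not preserved by an unbounded group of projective maps [9]. Our task is to turn it into an estimator that works from a single subspace, which Cloud does not even observe directly. For this we borrow Brockett's double-bracket flow [10], the pairwise-comparison form of $\rho$-estimators [11], and the tensor-power rank argument of Welch [12] (see also [13]).

*Notation:* The spectral norm, Frobenius norm and pseudoinverse are $\|\cdot\|$, $\|\cdot\|_F$ and $(\cdot)^\dagger$. We write $[W,\Pi]=W\Pi-\Pi W$. All projectors are orthogonal, and *uniform* refers to the rotation-invariant probability measure. The letters $c,C$ denote positive absolute constants that may change between occurrences. We put
$$\operatorname{dist}(A,A')=\min_{O^\top O=I}\|A-OA'O^\top\|_F,\qquad h(r)=r\log\frac{en}{r}\quad(1\le r\le n),$$
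and $h(r)=n$ for $r>n$. The function $h$ is nondecreasing, and $h(r)\ge r$ for $r\le n$.

*Organization:* Section II collects the tools and states the problem. Section III treats clean data, and Section IV adds disturbances and decoys. Section V works out an example and Section VI concludes. A counting argument is deferred to the Appendix.

## II. Preliminaries and Problem Setup

### A. Preliminaries

For a symmetric $W$ and a projector $\Pi$, we often use
$$\|[W,\Pi]\|_F^2=2\|(I-\Pi)W\Pi\|_F^2\le\|W\|_F^2 .$$

**Lemma 1.** Let $n\ge3$ and let $\Pi$ be a uniform projector of rank $p$ on $\mathbb R^n$. If $g$ is $L$-Lipschitz in the Frobenius norm, then
$$\Pr[g(\Pi)\le \mathbb Eg(\Pi)-u]\le e^{-cnu^2/L^2}\qquad(u>0).$$
If $W$ is symmetric with zero trace, then
$$\mathbb E\operatorname{tr}(W\Pi)=0,\qquad \mathbb E\|[W,\Pi]\|_F^2=\frac{2p(n-p)}{(n-1)(n+2)}\|W\|_F^2 .\tag{1}$$

*Proof.* The tail bound is concentration of measure on $SO(n)$ [14, Ch. 5], applied through the 2-Lipschitz map $O\mapsto O\Pi_0O^\top$. The first identity follows from $\mathbb E\Pi=(p/n)I$.

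For the second, take $W=\operatorname{diag}(w_i)$, so that $\|[W,\Pi]\|_F^2=\sum_{i,j}(w_i-w_j)^2\Pi_{ij}^2$. The entry $\Pi_{ii}$ has law $\mathrm{Beta}(\frac p2,\frac{n-p}2)$, and $\sum_j\Pi_{ij}^2=\Pi_{ii}$. Hence $\mathbb E\Pi_{ij}^2=\frac{p(n-p)}{n(n-1)(n+2)}$ for $i\ne j$. Finally, $\sum_{i,j}(w_i-w_j)^2=2n\|W\|_F^2$. $\square$

Call $A\in\mathbb R^{n\times n}$ *$r$-cyclic* if $(A,Z)$ is controllable for some $Z\in\mathbb R^{n\times r}$. Equivalently, every eigenvalue of $A$ has geometric multiplicity at most $r$.

**Lemma 2.** Let $A$ be $r$-cyclic and let $\mathcal N\subseteq\mathbb R^n$ be a subspace of codimension $k$. Then $\mathbb R^n$ has a basis made of at most $k+r$ chains $z,Az,\dots,A^{L-1}z$, in each of which all vectors except possibly the last lie in $\mathcal N$.

*Proof.* Apply the Kronecker canonical form [15, Ch. XII] to the pencil $\lambda\iota-A|_{\mathcal N}$, where $\iota:\mathcal N\to\mathbb R^n$ is the inclusion. Since $\iota$ is injective, there are no column minimal indices and no infinite elementary divisors. So there are exactly $k$ singular blocks, each with one more row than columns, and each is a chain as described.

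The regular block is the restriction of $A$ to an invariant subspace of $\mathcal N$. This restriction is $r$-cyclic, so its rational canonical form gives at most $r$ further chains. $\square$

### B. Problem setup

The plant is
$$x(t+1)=A_\star x(t)+B_\star u(t)+d(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad n\ge3 .$$
An experiment of length $T$ gives matrices $X_0,X_1,U_0$ of states, successor states and inputs. With the unknown disturbance matrix $D_0$, they satisfy
$$X_1=A_\star X_0+B_\star U_0+D_0 .\tag{2}$$
The owner picks a key $(P,F,G)$, with $P$ and $G$ invertible, and sends
$$\bar X_0=PX_0,\qquad \bar X_1=PX_1,\qquad \bar U_0=FX_0+GU_0 .\tag{3}$$
A gain $\bar K$ returned by Cloud is decoded as $K_\star=G^{-1}(\bar KP-F)$. The pre-processing of [1] is the case $P=I$.

**Assumption 1.** The stacked matrix $\Omega=[X_0^\top\ U_0^\top]^\top$ has linearly independent rows.

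Cloud can therefore compute
$$[\bar A\ \ \bar B]=\bar X_1\begin{bmatrix}\bar X_0\\ \bar U_0\end{bmatrix}^\dagger .\tag{4}$$
For $D_0=0$ this gives
$$\bar A=P(A_\star-B_\star G^{-1}F)P^{-1},\qquad \bar B=PB_\star G^{-1}.\tag{5}$$

**Assumption 2.** The pair $(A_\star,B_\star)$ is controllable, $\|A_\star\|\le R$, and Cloud knows $n$ and $R>0$. Moreover, $A_\star=QA_\circ Q^\top$, where $Q$ is orthogonal and $A_\circ$ is a fixed matrix with at most $ns$ nonzero entries, for an integer $s\ge1$. One of the following holds:

- (a) $Q$ is uniform and independent of $P$, and the law of $P$ is arbitrary.
- (b) $Q$ is fixed, and $PO$ has the same law as $P$ for every orthogonal $O$.

The matrices $F$ and $G$ and the experiment may depend on the plant in any way.

*Remark 1.* Case (a) models a general-purpose mask, chosen without knowledge of the basis in which the plant is simple. Case (b) covers plants that are sparse in their physical coordinates, masked for instance by a matrix of independent standard Gaussians. Section V shows that some assumption of this kind is necessary.

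*Remark 2.* A uniform orthogonal $P$ hides the choice of orthonormal coordinates completely, so recovery in $\operatorname{dist}$ is the most that Cloud can hope for. This distance controls the singular values of $A_\star$ and the transient energies $\|A_\star^j\|_F^2$, which (5) does not preserve. The zero estimate achieves $\operatorname{dist}^2\le nR^2$.

**Problem 1.** Under Assumptions 1 and 2, determine how large a reconstruction error the owner can force on Cloud by the choice of the key law.

## III. Limits of Privacy for Systems without Disturbance

Cloud lists all ways of explaining its observation and compares them in pairs. We first construct the comparison, then show that the true explanation does well in it, and then derive the attack.

### A. Comparing two explanations

Let $Y\in\mathbb R^{n\times n}$ be arbitrary; for clean data we will take $Y=\bar A/R$. For an integer $1\le r\le n$, let $\mathcal A_r$ be the set of $r$-cyclic matrices of norm at most one with at most $nr$ nonzero entries.

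An *explanation* of $Y$ is a triple $\alpha=(A_\alpha,P_\alpha,r_\alpha)$ such that $P_\alpha$ is invertible,
$$A_\alpha\in\mathcal A_{r_\alpha},\qquad \operatorname{rank}(YP_\alpha-P_\alpha A_\alpha)\le r_\alpha .$$
Explanations always exist, for example $(0,I,n)$. Let $\mathcal V$ be the span of the first $\lfloor n/2\rfloor$ coordinate vectors, and let $\Pi_\alpha$ be the projector onto $P_\alpha^{-1}\mathcal V$.

For invertible $M$, define
$$W(M)=(M^\top M-I)(M^\top M+I)^{-1}.$$
This matrix is symmetric, has norm less than one, and vanishes exactly when $M$ is orthogonal. Call $M$ *balanced* if $\operatorname{tr}W(M)=0$. By monotonicity, exactly one positive multiple of $M$ is balanced.

For explanations $\alpha,\beta$, let $M_{\alpha\beta}$ be the balanced positive multiple of $P_\beta^{-1}P_\alpha$, and let $W_{\alpha\beta}=W(M_{\alpha\beta})$. The definitions give
$$M_{\alpha\beta}\operatorname{im}\Pi_\alpha=\operatorname{im}\Pi_\beta,\qquad \operatorname{rank}(M_{\alpha\beta}A_\alpha-A_\beta M_{\alpha\beta})\le r_\alpha+r_\beta .\tag{6}$$
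The score of $\alpha$ against $\beta$ is $\varphi(W_{\alpha\beta},\Pi_\alpha)$, where
$$\varphi(W,\Pi)=\operatorname{tr}(W\Pi)+\tfrac1{10}\|[W,\Pi]\|_F^2 .$$
The next result shows that two explanations cannot both score well against each other, however ill-conditioned their keys are.

**Proposition 1.** Any two explanations of $Y$ satisfy:

- (i) $\|W_{\alpha\beta}\|_F=\|W_{\beta\alpha}\|_F$ and $\varphi(W_{\alpha\beta},\Pi_\alpha)+\varphi(W_{\beta\alpha},\Pi_\beta)\le0$.
- (ii) $\operatorname{dist}(A_\alpha,A_\beta)\le5\|W_{\alpha\beta}\|_F+4\sqrt{r_\alpha+r_\beta}$.

*Proof of (i):* Write $M_{\alpha\beta}=Oe^H$ with $O$ orthogonal and $H$ symmetric. Then $W:=W_{\alpha\beta}=\tanh H$ and $W(M_{\alpha\beta}^{-1})=-OWO^\top$. Thus $M_{\beta\alpha}=M_{\alpha\beta}^{-1}$ and $W_{\beta\alpha}=-OWO^\top$.

Work in an orthonormal eigenbasis of $H$, and write $W=\operatorname{diag}(w_i)$. For $\Theta=\operatorname{diag}(\theta_i)$ and any subspace $\mathcal U$, the projector $\Pi_t$ onto $e^{t\Theta}\mathcal U$ satisfies
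$$\dot\Pi_t=(I-\Pi_t)\Theta\Pi_t+\Pi_t\Theta(I-\Pi_t).$$
Using $\Pi_t^2=\Pi_t$, we obtain
$$\frac{d}{dt}\operatorname{tr}(W\Pi_t)=\sum_{i,j}(w_i-w_j)(\theta_i-\theta_j)(\Pi_t)_{ij}^2 .\tag{7}$$
Factor $e^H=e^{H-W}e^W$, and move $\operatorname{im}\Pi_\alpha$ in two stages of unit duration.

In the first stage, $\Theta=W$. The right side of (7) is then $q(t)=\|[W,\Pi_t]\|_F^2$, which also equals $\|\dot\Pi_t\|_F^2$. Since $\|W\|\le1$,
$$|\dot q|\le2\sqrt q\,\|[W,\dot\Pi_t]\|_F\le4q .$$
So the trace increases by at least $q(0)\int_0^1e^{-4t}dt\ge q(0)/5$.

In the second stage, $\Theta=H-W$. Both $\tanh a$ and $a-\tanh a$ are nondecreasing in $a$. Every term of (7) is therefore nonnegative, and the trace does not decrease.

By (6), the final projector is $O^\top\Pi_\beta O$. Consequently,
$$\operatorname{tr}(W_{\alpha\beta}\Pi_\alpha)+\operatorname{tr}(W_{\beta\alpha}\Pi_\beta)\le-\tfrac15\|[W_{\alpha\beta},\Pi_\alpha]\|_F^2 .$$
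Averaging this inequality with the one obtained by exchanging $\alpha$ and $\beta$ proves (i).

*Proof of (ii):* Put $W_\pm=(I\pm W)^{1/2}$ and $A'=O^\top A_\beta O$. Since $W_-e^H=W_+$,
$$W_-O^\top(M_{\alpha\beta}A_\alpha-A_\beta M_{\alpha\beta})W_-=W_+A_\alpha W_--W_-A'W_+ .$$
The left side has rank at most $r_\alpha+r_\beta$, and the right side has norm at most 4. Their Frobenius norm is thus at most $4\sqrt{r_\alpha+r_\beta}$.

We also have $\|W_\pm-I\|_F\le\|W\|_F$ and $\|W_\pm\|\le\sqrt2$. Hence the right side differs from $A_\alpha-A'$ by at most $2(1+\sqrt2)\|W\|_F$ in Frobenius norm. $\square$

### B. The score of a uniform subspace

The true explanation must do well against all rivals simultaneously. Let $\mathcal W_r$ be the set of all $W(M)$ such that $M$ is balanced and
$$\operatorname{rank}(MA-A'M)\le2r\quad\text{for some }A,A'\in\mathcal A_r .$$
By (6), $W_{\alpha\beta}\in\mathcal W_r$ whenever $r\ge\max(r_\alpha,r_\beta)$. The matrix $M$ can be arbitrarily sensitive to $A$ and $A'$. Even so, $\mathcal W_r$ is small, as we prove in the Appendix.

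**Proposition 2.** There is a subset of $\mathcal W_r$ with at most $e^{Cnh(r)}$ elements such that every point of $\mathcal W_r$ lies within Frobenius distance $Ch(r)/\sqrt n$ of it.

For an absolute constant $C_0$, fixed in the next proof, call a projector $\Pi$ *$r$-typical* if
$$\varphi(W,\Pi)\ge\tfrac1{40}\|W\|_F^2-C_0h(r')\quad\text{for all integers } r\le r'\le n\text{ and all }W\in\mathcal W_{r'} .\tag{8}$$

**Proposition 3.** A uniform projector of rank $\lfloor n/2\rfloor$ is $r$-typical with probability at least $1-e^{-nh(r)}$.

*Proof.* For symmetric $W$ with $\|W\|\le1$ and projectors $\Pi,\Pi'$,
$$|\varphi(W,\Pi)-\varphi(W,\Pi')|\le2\|W\|_F\|\Pi-\Pi'\|_F .\tag{9}$$
Indeed, the linear term contributes the factor $1$ and the quadratic term at most $2/5$.

Fix a nonzero $W\in\mathcal W_{r'}$. For $p=\lfloor n/2\rfloor$, the fraction in (1) is at least $3/8$, so $\mathbb E\varphi(W,\Pi)\ge\frac3{80}\|W\|_F^2$. Let $a>0$ and apply Lemma 1 with $u=\|W\|_F^2/80+a$. Since $u^2\ge a\|W\|_F^2/20$,
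$$\Pr\big[\varphi(W,\Pi)<\tfrac1{40}\|W\|_F^2-a\big]\le e^{-cna}.$$
For $W=0$ this event is empty.

Take $a$ to be a sufficiently large constant multiple of $h(r')$. Then, with probability at least $1-e^{-2nh(r')}$, the event occurs at no point of the finite set in Proposition 2.

On symmetric matrices of norm at most one, the function $W\mapsto\varphi(W,\Pi)-\|W\|_F^2/40$ is $2\sqrt n$-Lipschitz. Passing from the finite set to all of $\mathcal W_{r'}$ therefore costs at most $Ch(r')$. This gives (8) at level $r'$ for a suitable $C_0$. The failure probabilities sum to at most $ne^{-2nh(r)}\le e^{-nh(r)}$. $\square$

### C. Reconstructing the state matrix

Assign to each explanation the cost
$$J(\alpha)=r_\alpha+C_0h(r_\alpha)+\sup_\beta\Big\{\tfrac1{80}\|W_{\alpha\beta}\|_F^2-\varphi(W_{\alpha\beta},\Pi_\alpha)-C_0h(r_\beta)\Big\}.$$
The cost is finite, and the choice $\beta=\alpha$ shows that it is positive. The attack is:
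$$\text{choose }\hat\alpha\text{ with }J(\hat\alpha)\le\inf_\alpha J(\alpha)+1,\quad\text{and output }\Phi(Y)=A_{\hat\alpha}.\tag{10}$$
All sets and functions involved are semialgebraic. Hence $\Phi$ can be chosen semialgebraic, and in particular measurable.

**Proposition 4.** Let $\Pi$ be $r$-typical, and let $\alpha$ be an explanation of $Y$ with $r_\alpha=r$. Then
$$\operatorname{dist}(\Phi(Y),A_\alpha)^2\le C\big(h(r)+\|\Pi_\alpha-\Pi\|_F^2\big).$$

*Proof.* Put $\delta=\|\Pi_\alpha-\Pi\|_F$. For any $\beta$, use (8) with $r'=\max(r,r_\beta)$, then (9), and then $2\delta x\le x^2/80+80\delta^2$. This gives
$$\tfrac1{80}\|W_{\alpha\beta}\|_F^2-\varphi(W_{\alpha\beta},\Pi_\alpha)\le C_0h(r)+C_0h(r_\beta)+80\delta^2 .$$
Hence $J(\alpha)\le(1+2C_0)h(r)+80\delta^2$.

Now take $\beta=\hat\alpha$ in $J(\alpha)$ and $\beta=\alpha$ in $J(\hat\alpha)$, and add. The terms containing $C_0$ cancel, and Proposition 1(i) yields
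$$r+r_{\hat\alpha}+\tfrac1{40}\|W_{\alpha\hat\alpha}\|_F^2\le J(\alpha)+J(\hat\alpha)\le2J(\alpha)+1 .\tag{11}$$
Proposition 1(ii) finishes the proof. $\square$

**Theorem 1.** Let $D_0=0$ and let Assumptions 1 and 2 hold. With probability at least $1-e^{-nh(m+s)}$, the estimate $\hat A=R\,\Phi(\bar A/R)$ satisfies
$$\operatorname{dist}(\hat A,A_\star)^2\le CR^2\,h(m+s).$$

*Proof.* Let $r=m+s$. If $r>n$, the claim follows from $\|\hat A\|\le R$. Otherwise, controllability gives $A_\circ/R\in\mathcal A_r$, and (5) shows that $\alpha=(A_\circ/R,PQ,r)$ explains $\bar A/R$.

In both cases of Assumption 2, the subspace $(PQ)^{-1}\mathcal V$ is uniform. Apply Propositions 3 and 4 with $\Pi=\Pi_\alpha$. $\square$

*Remark 3.* The attack also recovers most of $P$ up to a scalar and an orthogonal factor. By (11), all but $Ch(m+s)$ singular values of a scalar multiple of $P_{\hat\alpha}^{-1}P$ lie in $[0.9,1.1]$.

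*Remark 4.* Every gain $K_\star$ satisfies
$$\operatorname{dist}(\hat A,A_\star+B_\star K_\star)\le\operatorname{dist}(\hat A,A_\star)+\sqrt m\,\|B_\star K_\star\| .$$
Thus, if $\|B_\star K_\star\|=O(R)$, the closed-loop matrix is exposed at the same rate. A secret modification of the gain, as in [1], does not change this.

### D. What the best key hides

The owner can implement (3) in feedback form [1, Rem. 2]. Start the plant at rest, fix a public signal $\bar u$ that is persistently exciting of order $n+1$, and apply $u=G^{-1}(\bar u-Fx)$. Assumption 1 then holds by [16], and the transmitted data are a function of $(\bar A,\bar B)$ alone.

**Theorem 2.** Let $1\le m\le n/2$, $4\le s\le n$ and $R=2$, and let clean data be collected in this way. There is a key law such that every estimator $\hat A$ has
$$\mathbb E\operatorname{dist}(\hat A,A_\star)^2\ge c\,(m+s)$$
for some plant satisfying Assumption 2(a).

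*Proof.* The quantity $\operatorname{sk}(A)=\|A-A^\top\|_F$ is 2-Lipschitz with respect to $\operatorname{dist}$. Let $A_0$ have entries $1/2$ on the first sub- and superdiagonal and zeros elsewhere, and let $B_0=[I_m\ 0]^\top$. This pair is controllable, $\|A_0\|\le1$ and $\operatorname{sk}(A_0)=0$.

We will construct an integer $l\ge(m+s)/8$, a key law and a second admissible pair $(A_1,B_1)$, possibly random, with
$$\operatorname{sk}(A_1)\le3\sqrt l,\qquad \mathbb E\operatorname{sk}(A_1)\ge0.3\sqrt l .\tag{12}$$
The masked models of the two plants $(QA_iQ^\top,QB_i)$, $i=0,1$, will have laws within total variation distance $1/30$.

This suffices. The means of $\min(\operatorname{sk}(\hat A),3\sqrt l)$ under the two hypotheses differ by at most $0.1\sqrt l$. Its two mean absolute errors as an estimate of $\operatorname{sk}(A_\star)$ therefore sum to at least $0.2\sqrt l$. So $\mathbb E\operatorname{dist}(\hat A,A_\star)\ge\sqrt l/20$ under one hypothesis, and hence for one realization of the corresponding pair.

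*Case $m\ge s$.* Take $l=m$, $B_1=B_0$ and $A_1=A_0+B_0F_0$ with $F_0=[0\ I_m]$. Then $\|A_1\|\le2$, $\operatorname{sk}(A_1)=\sqrt{2m}$, and $A_1$ has at most $4n$ nonzero entries.

Let $P=I$ and $G=I$, and let $F$ have independent centered Gaussian entries. Changing the hypothesis amounts to shifting $F$ by $F_0Q^\top$. For a large enough variance, this changes its law by at most $1/30$ in total variation, uniformly in $Q$.

*Case $m<s$.* Take $l=\lfloor(s-1)/2\rfloor$. Let $S=I+\Pi$, where $\Pi$ is a uniform projector of rank $l$ independent of $Q$, and put $(A_1,B_1)=(SA_0S^{-1},SB_0)$. Then $\|A_1\|\le2$.

Extend an orthonormal basis $v_1,\dots,v_l$ of $\operatorname{im}\Pi$ to one of $\mathbb R^n$ with $A_0v_j\in\operatorname{span}(v_1,\dots,v_{j+l})$ for $j\le n-l$. In this basis $S$ is diagonal, and the symmetric matrix $A_0$ has half-bandwidth $l$. So $A_1$ has at most $n(2l+1)\le ns$ nonzero entries in it.

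A block computation gives $\operatorname{sk}(A_1)=\frac32\|[A_0,\Pi]\|_F$. We have $\|[A_0,\Pi]\|_F^2\le2l$, and (1) gives
$$\mathbb E\|[A_0,\Pi]\|_F^2=\frac{l(n-l)}{n+2}\ge\frac l3 .$$
Hence $\mathbb E\|[A_0,\Pi]\|_F\ge l/(3\sqrt{2l})$, and (12) follows.

Let $F=0$, $G=I$ and $P=S_1\cdots S_\tau$. Here the $S_j$ are copies of $S$, $\tau$ is uniform on $\{1,\dots,30\}$, and all are independent of each other and of $(Q,S)$. Changing the hypothesis replaces $P$ by $P(QSQ^\top)$. The last factor is a copy of $S$ independent of $(P,Q)$. The change therefore amounts to replacing $\tau$ by $\tau+1$, at total variation distance $1/30$. $\square$

Theorems 1 and 2 solve Problem 1 up to a logarithm in this range of $m$ and $s$. The largest worst-case mean squared error that the owner can force under Assumption 2 lies between $cR^2(m+s)$ and $CR^2h(m+s)$. The case $s=n$ shows that sparsity cannot be dropped from Theorem 1, even for a single input.

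### E. An efficient attack on the poles

The search in (10) may be expensive. The pole distribution can be estimated much more cheaply, because feedback does not move zeros. For $m<n$, let Cloud compute the roots $z_i$ of
$$\det\begin{bmatrix}zI-\bar A&-\bar B\\ [I_m\ 0]&0\end{bmatrix}.\tag{13}$$
The following result does not use Assumption 2. Its proof adapts the logarithmic-potential method used for critical points of random polynomials in [17].

**Theorem 3.** Let $D_0=0$, $m<n$, and let Assumption 1 hold. Let $A_\star=V\operatorname{diag}(\lambda_i)V^{-1}$ be fixed, with $\|A_\star\|\le1$ and $\chi=\|V\|\|V^{-1}\|$. Let $B_\star$ be a fixed matrix of norm at most one plus a matrix of independent $N(0,\eta^2)$ entries, independent of $P$, where $0<\eta\le1$.

Then (13) almost surely has $n-m$ roots. For every $C^2$ function $\psi:\mathbb C\to\mathbb R$ supported in $|z|\le2$ whose Laplacian satisfies $|\nabla^2\psi|\le1$,
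$$\mathbb E\left|\frac1n\sum_{i=1}^{n-m}\psi(z_i)-\frac1n\sum_{i=1}^n\psi(\lambda_i)\right|\le C\,\frac mn\log\frac{n\chi}{\eta}.$$

*Proof.* Condition on $P$. Let $C_y$ have orthonormal rows with the same span as the first $m$ rows of $P$, and put $H_z=C_y(zI-A_\star)^{-1}$. Multiply the matrix in (13) on the right by $\left[\begin{smallmatrix}P&0\\F&G\end{smallmatrix}\right]$. By (5), the determinant is a nonzero constant times
$$\det(zI-A_\star)\det(H_zB_\star).$$
Its degree is $n-m$, since $C_yB_\star$ is almost surely invertible. Green's formula gives
$$\sum_i\psi(z_i)-\sum_i\psi(\lambda_i)=\frac1{2\pi}\int_{|z|\le2}\nabla^2\psi(z)\,\log|\det(H_zB_\star)|\,d^2z .\tag{14}$$

Fix $|z|\le2$ with $\delta(z):=\min_i|z-\lambda_i|>0$. The singular values of $H_z$ lie in $[1/3,\chi/\delta(z)]$. Let $b_j$ be the columns of $B_\star$. Then $|\det(H_zB_\star)|=\prod_{j=1}^md_j$, where $d_j$ is the distance of $H_zb_j$ from the complex span of the earlier columns.

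On the one hand, $d_j\le\chi\|b_j\|/\delta(z)$. On the other hand, $d_j\ge|v^*H_zb_j|$ for a unit vector $v$ determined by the earlier columns. Given those columns, the real or the imaginary part of $v^*H_zb_j$ is Gaussian with standard deviation at least $\eta/5$. Thus $\Pr[d_j<t]\le4t/\eta$. Together these bounds give
$$\mathbb E|\log d_j|\le C\log(n\chi/\eta)+\log^+(1/\delta(z)).$$
Finally, $\log^+(1/\delta(z))\le\log n+\sum_i\log^+\frac1{n|z-\lambda_i|}$, whose integral over the disc is at most $C\log n$. Substitution in (14) proves the claim. $\square$

## IV. Limits of Privacy for Systems with Disturbance

We now allow an arbitrary $D_0$, unknown to Cloud. Since $D_0$ is simply the residual in (2), it also covers noise that the owner deliberately adds before masking, and deviations of the plant from exact sparsity.

We also let the owner append $N\ge0$ decoy states. Before (3) is applied, each $X_i$ is replaced by $[X_i^\top\ \Xi_i^\top]^\top$, where $\Xi_0,\Xi_1\in\mathbb R^{N\times T}$ are arbitrary. The matrix $P$ then has size $n+N$. Assumption 1 refers to the enlarged $\Omega$, and in Assumption 2(b) the matrix $O$ is replaced by $\operatorname{diag}(O,I_N)$. Decoy inputs are counted in $m$, as zero columns of $B_\star$.

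Two quantities govern the effect of the disturbance. The first is
$$\varepsilon=\frac{\|D_0\Omega^\dagger\|}{R}.$$
Under the bound $D_0D_0^\top\preceq\Delta\Delta^\top$ used in [1], it is at most $\|\Delta\|/(R\,\sigma_{\min}(\Omega))$. The second is defined, for $A=A_\circ/R$, by
$$\kappa_k=\min_{L\ge1,\ Z\in\mathbb R^{n\times k}}L^2\,\|Z\|\,\big\|[Z\ \ AZ\ \cdots\ A^{L-1}Z]^\dagger\big\|,$$
where the bracketed matrix must have full row rank. It measures how well $k$ freely placed actuators could control the plant, and it is finite for $k\ge m$. Since $\|A\|\le1$, the expression being minimized is at least $L^{3/2}$. In particular, the minimum is attained.

The next lemma trades a small dense perturbation for a low-rank one and a nearly trivial change of coordinates.

**Lemma 3.** If $\kappa_k\|E\|\le1/2$, there is an invertible $S$ such that $\|S-I\|\le\kappa_k\|E\|$ and $\operatorname{rank}(AS-S(A+E))\le k$.

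*Proof.* Take a minimizing pair $(L,Z)$. Let $V_j$ be the block rows of the pseudoinverse, so that $\sum_{j<L}A^jZV_j=I$. Put $A_E=A+E$ and
$$S=I+\sum_{0\le i<j<L}A^iZV_jEA_E^{\,j-1-i}.$$
We have $\|ZV_j\|\le\kappa_k/L^2$. Also $L\|E\|\le1/2$, so $(1+\|E\|)^L<2$. The sum has fewer than $L^2/2$ terms, and hence $\|S-I\|\le\kappa_k\|E\|\le1/2$. Telescoping in $i$ gives
$$AS-SA_E=-E+\sum_{j<L}\big(A^jZV_jE-ZV_jEA_E^{\,j}\big)=-Z\sum_{j<L}V_jEA_E^{\,j},$$
which has rank at most $k$. $\square$

Cloud runs the same attack as before on the leading $n\times n$ block $\bar A_{11}$ of the matrix $\bar A$ in (4).

**Theorem 4.** Let Assumptions 1 and 2 hold, and let $k\ge m$ and $r\ge m+s+4N+k$ be integers. With probability at least $1-e^{-nh(r)}$, the estimate $\hat A=R\,\Phi(\bar A_{11}/R)$ satisfies
$$\frac{\operatorname{dist}(\hat A,A_\star)^2}{nR^2}\le C\left(\frac{h(r)}n+\kappa_k^2\varepsilon^2\right).\tag{15}$$
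The disturbance and the decoys may depend on the plant and the key in any way.

*Proof.* If $r>n$ or $\kappa_k\varepsilon>1/2$, the bound is trivial. Assume otherwise.

Let $[\tilde A\ \tilde B]$ be the least-squares model of the enlarged data before masking. We have $(g\Omega)^\dagger=\Omega^\dagger g^{-1}$ for invertible $g$, and hence
$$\bar AP-P\tilde A=-P\tilde BG^{-1}F .$$
By (2), the leading block of $\tilde A$ is $\tilde A_{11}=RQ(A+E)Q^\top$ for some $E$ with $\|E\|\le\varepsilon$. The leading block of the displayed identity shows that
$$\bar A_{11}P_{11}+\bar A_{12}P_{21}-P_{11}\tilde A_{11}-P_{12}\tilde A_{21}$$
has rank at most $m$. Its second and fourth terms each have rank at most $N$.

Since $\operatorname{rank}P_{11}\ge n-N$, there is an invertible $P_0$, chosen as a measurable function of $P$, with $\operatorname{rank}(P_0-P_{11})\le N$. Therefore $Y=\bar A_{11}/R$ satisfies
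$$\operatorname{rank}\big(YP_0Q-P_0Q(A+E)\big)\le m+4N .\tag{16}$$

Let $\Pi$ be the projector onto $(P_0Q)^{-1}\mathcal V$. In case (a) it is uniform. In case (b), write $P=P'\operatorname{diag}(O,I_N)$ with $O$ uniform and independent of $P'$. Construct $P_0'$ from $P'$ as above and use $P_0=P_0'O$ instead. Then (16) still holds and $\Pi$ is again uniform. By Proposition 3, it is $r$-typical with the stated probability.

With $S$ from Lemma 3, (16) shows that $\alpha=(A,P_0QS^{-1},r)$ explains $Y$. Since $\operatorname{im}\Pi_\alpha=S\operatorname{im}\Pi$,
$$\|\Pi_\alpha-\Pi\|_F^2=2\|(I-\Pi_\alpha)(I-S)\Pi\|_F^2\le2n\kappa_k^2\varepsilon^2 .$$
Proposition 4 gives (15). $\square$

The failure probability is small enough to allow keys that are computed from the data.

**Corollary 1.** In Theorem 4 with Assumption 2(a), drop the independence of $P$ and $Q$. Let $\mathcal I$ be their mutual information in nats. Then (15) fails with probability at most $(\mathcal I+\log2)/(nh(r))$.

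*Proof.* We may assume $r\le n$. The event that $\Pi$ is not $r$-typical depends only on $(P,Q)$. Let $p$ be its probability under the joint law. Under the product of the marginals, its probability is at most $e^{-nh(r)}$. The data-processing inequality for relative entropy gives $\mathcal I\ge p\,nh(r)-\log2$. $\square$

*Remark 5.* Suppose that $D_0=0$ and $m+s+N=o(n)$, and take $r$ to be a small multiple of $n$. To keep the left side of (15) above a fixed positive constant with probability $1/2$, the key must carry at least a constant multiple of $n^2$ nats about $Q$. This is the order of the number of entries of the model.

## V. Case Study

Consider a cascade with secret gains $w_i\in[\mu,1]$, where $0<\mu<1$:
$$x_1(t+1)=u(t),\qquad x_{i+1}(t+1)=w_ix_i(t),\quad 1\le i<n .$$
Here $m=s=R=1$. Any two such cascades are related by a diagonal change of coordinates, and all their poles are zero. They are therefore isomorphic in the sense of [3]. Recovering the state matrix up to an arbitrary similarity would say nothing about the gains.

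### A. Recovering the gains

The singular values of $A_\star$ are $w_1,\dots,w_{n-1}$ and $0$. Let $w_i^\downarrow$ be the gains in decreasing order. For clean data under Assumptions 1 and 2, Theorem 1 and Mirsky's inequality [18] give
$$\frac1n\sum_{i=1}^{n-1}\big(\sigma_i(\hat A)-w_i^\downarrow\big)^2\le C\,\frac{\log n}{n}$$
with probability at least $1-e^{-n}$. Cloud thus learns the sorted list of gains with vanishing mean squared error.

The same example shows that the orientation condition in Assumption 2 cannot be removed. Fix $Q=I$, collect the data as in Section III-D, and take
$$P=\operatorname{diag}(1,e^{g_2},\dots,e^{g_n}),\qquad F=0,\qquad G=1,$$
with independent centered Gaussian $g_i$. Changing the gains amounts to a bounded shift of $(g_i)$. As the variance grows, all cascades become statistically indistinguishable. This key works because it was built from the coordinates and the structure of the plant.

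### B. The effect of disturbances and decoys

Fix an integer $2\le L\le n$ and allow $N\le n/L$ decoy states. Let $Z$ consist of the coordinate vectors with indices $1,L+1,2L+1,\dots$, so that $k=\lceil n/L\rceil$. The matrix $[Z\ \cdots\ A^{L-1}Z]$ has orthogonal rows of norm at least $\mu^L$. Hence $\kappa_k\le L^2\mu^{-L}$.

Since $m+s+4N+k\le8n/L$, Theorem 4 gives, under Assumptions 1 and 2,
$$\frac1n\operatorname{dist}(\hat A,A_\star)^2\le C\left(\frac{\log L}{L}+L^4\mu^{-2L}\varepsilon^2\right)$$
with probability at least $1-e^{-n}$. The right side does not depend on $n$. For any target accuracy and all sufficiently long cascades, the attack therefore tolerates a fixed disturbance level and a fixed fraction of decoys.

## VI. Conclusion

For controllable sparse plants oriented at random relative to the key, we have determined up to a logarithm how much of the state matrix the best random state, feedback and input transformation can hide. The amount is governed by the number of inputs and the sparsity, although the key has more than $n^2$ free parameters. Small disturbances and a small fraction of decoy states do not prevent reconstruction.

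The results concern pre-processing of the form (3). They do not contradict the non-uniqueness statements of [1] and [3], but show that those statements are compatible with accurate reconstruction. Our constants are not optimized, so the bounds are informative only for large plants. It remains open whether the logarithm is necessary, whether the accuracy of (10) can be reached in polynomial time, and which sparse plants can be protected by keys adapted to their physical coordinates.

## Appendix: Proof of Proposition 2

We represent each $W(M)$ by a unit vector in a space of controlled dimension, in such a way that well-separated matrices give nearly orthogonal vectors. Put $\ell=\lceil n/r\rceil$ and $t=n\ell$.

*Step 1: a basis for the graph of $M$.* Let $W(M)\in\mathcal W_r$, with associated matrices $A,A'\in\mathcal A_r$. Apply Lemma 2 to $\mathcal N=\ker(MA-A'M)$, which has codimension at most $2r$. We obtain a basis of $\mathbb R^n$ made of at most $3r$ chains. Along each chain, induction gives $MA^jz=(A')^jMz$.

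Cut the chains into pieces of length at most $\ell$. There are at most $3r+n/\ell\le4r$ pieces. With $\mathbb A=\operatorname{diag}(A,A')$, the graph $\Gamma_M=\{(x,Mx):x\in\mathbb R^n\}$ therefore has a basis
$$\mathbb A^jv_i,\qquad 1\le i\le4r,\quad0\le j<L_i,\tag{17}$$
where $v_i\in\mathbb R^{2n}$, $0\le L_i\le\ell$ and $\sum_iL_i=n$.

*Step 2: a dimension count.* A *type* consists of the lengths $L_i$ and two sets of $nr$ positions containing the supports of $A$ and $A'$. The number of types is at most
$$\binom{n^2}{nr}^2(\ell+1)^{4r}\le\Big(\frac{en}{r}\Big)^{2nr}(\ell+1)^{4r}.$$

Fix a type, and let $\omega\in\Lambda^n\mathbb R^{2n}$ be the exterior product of the vectors (17). It is a polynomial of degree at most $n\ell$ in $10nr$ variables, namely the $2nr$ allowed entries of $A,A'$ and the $8nr$ entries of the $v_i$. So $\omega^{\otimes t}$ is a vector-valued polynomial of degree at most $n^2\ell^2$. Its values lie in the span of its coefficient vectors, which has dimension at most
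$$\binom{10nr+n^2\ell^2}{10nr}\le(2e\ell^3)^{10nr}.$$

Now sum over the types and use $\ell\le2n/r$. All the unit vectors $\xi_M=(\omega/\|\omega\|)^{\otimes t}$ lie in one subspace, whose dimension $D$ satisfies
$$\log(2D)\le Cnh(r).\tag{18}$$

*Step 3: near orthogonality.* Let $\vartheta_1,\dots,\vartheta_n$ be the principal angles between $\Gamma_M$ and $\Gamma_{M'}$. The projectors onto these graphs are at squared Frobenius distance $2\sum_i\sin^2\vartheta_i$. The leading block of the projector onto $\Gamma_M$ is
$$(I+M^\top M)^{-1}=\tfrac12(I-W(M)).$$
Hence $\sum_i\sin^2\vartheta_i\ge\frac18\|W(M)-W(M')\|_F^2$, and
$$\langle\xi_M,\xi_{M'}\rangle^2=\prod_i\cos^{2t}\vartheta_i\le\exp\Big(-\frac t8\|W(M)-W(M')\|_F^2\Big).\tag{19}$$

*Step 4: the rank bound.* Put $\rho^2=8\log(2D)/t$. Consider $K$ elements of $\mathcal W_r$ at pairwise distance greater than $\rho$, and choose one vector $\xi_M$ for each. Their Gram matrix $\mathcal G$ has rank at most $D$ and unit diagonal. By (19), its squared off-diagonal entries are at most $1/(2D)$. Therefore
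$$K^2=(\operatorname{tr}\mathcal G)^2\le D\|\mathcal G\|_F^2\le DK+K^2/2,$$
so $K\le2D\le e^{Cnh(r)}$.

Every point of $\mathcal W_r$ lies within distance $\rho$ of a maximal such family. By (18),
$$\rho^2\le\frac{Ch(r)}{\ell}\le\frac{Crh(r)}n\le\frac{Ch(r)^2}n .\qquad\square$$

## References

[1] T. Hosseinalizadeh and N. Monshizadeh, "Preserving privacy in cloud-based data-driven stabilization," arXiv:2410.17353, 2024.

[2] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[3] A. Sultangazin and P. Tabuada, "Symmetries and isomorphisms for privacy in control over the cloud," *IEEE Trans. Autom. Control*, vol. 66, pp. 538–549, 2021.

[4] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, 1970.

[5] N. Schlüter, P. Binfet and M. Schulze Darup, "Cryptanalysis of random affine transformations for encrypted control," arXiv:2304.06582, 2023.

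[6] P. Binfet, N. Schlüter and M. Schulze Darup, "On the security of randomly transformed quadratic programs for privacy-preserving cloud-based control," arXiv:2311.05215, 2023.

[7] T. Hosseinalizadeh, N. Schlüter, M. Schulze Darup and N. Monshizadeh, "Privacy analysis of affine transformations in cloud-based MPC: Vulnerability to side-knowledge," arXiv:2401.05835, 2024.

[8] A. Cohen, R. G. L. D'Oliveira and A. Sprintson, "Low-rank masking for single-server matrix multiplication," arXiv:2609.18876, 2026.

[9] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, vol. 108, 1963.

[10] R. W. Brockett, "Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems," *Linear Algebra Appl.*, vol. 146, 1991.

[11] Y. Baraud, L. Birgé and M. Sart, "A new method for estimation and model selection: $\rho$-estimation," *Invent. Math.*, vol. 207, 2017.

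[12] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[13] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combin. Probab. Comput.*, vol. 18, 2009.

[14] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[15] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959.

[16] J. C. Willems, P. Rapisarda, I. Markovsky and B. L. M. De Moor, "A note on persistency of excitation," *Systems Control Lett.*, vol. 54, 2005.

[17] Z. Kabluchko, "Critical points of random polynomials with independent identically distributed roots," *Proc. Amer. Math. Soc.*, vol. 143, 2015.

[18] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, vol. 11, 1960.
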